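# Limitations of Adversarial Robustness: the Strong No Free Lunch Theorem by Averaging Two Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Strong "No Free Lunch" Theorem of Dohmatob (2019) bounds the adversarial accuracy of an imperfect classifier, and the average distance to its error set, under Talagrand's transportation-cost inequality. Its proof obtains the first bound from Marton's blowup lemma and the second by integration. We reverse this order. The bound on the average distance follows directly from the definition of a coupling. Used on two sets, it gives the bound on the accuracy. The proof needs no triangle inequality for Wasserstein distances, no duality, no exponential moments and no tail integral. It also removes the additive term from the distance bound, and the resulting constants are optimal. The displayed distance bound in the original theorem omits a factor $\sqrt2$ and is false as printed. We prove a strengthening of the intended bound.

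## 1. Introduction

The known argument that concentrated data admit no robust imperfect classifier has four steps:

- Condition the data distribution on the error set, and on the set of points far from it.
- Use a transportation-cost inequality to place both conditioned measures close to the data distribution.
- Compare them with each other through the triangle inequality in Wasserstein space. This bounds the adversarial accuracy.
- Integrate that bound over all tolerances to estimate the average distance to the error set.

The first three steps are due to Marton (1986, 1996). The four together prove Theorem 2 of Dohmatob (2019). The third step invokes a separate theorem, usually proved by gluing couplings. We replace it by the triangle inequality between points, and the fourth step becomes unnecessary.

### 1.1. A toy example fixing the constants

Let the inputs of class $k$ have law $\mathcal N(0,I_p)$. For $t\ge0$, let $h_t$ output $k$ exactly when the first feature satisfies $x^1<t$. Its error is $\delta_t=1-\Phi(t)$, where $\Phi$ is the standard normal distribution function. In every $\ell_q$ norm, the distance from $x$ to the error set is $(t-x^1)_+$. Hence

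$$\text{average distance to the error set}=\mathbb E\,(t-X^1)_+\ge t. \tag{1}$$

Elementary estimates, given in Appendix A, show that

$$\sqrt{2\log(1/\delta_t)}\le t+\sqrt{2\log 2}\quad\text{for all }t\ge0, \tag{2}$$

$$\sqrt{2\log(1/\delta_t)}\le t+o(1)\quad\text{as }t\to\infty. \tag{3}$$

**A misprint in the original statement.** For error $\delta$ and noise level $\sigma$, the introduction of Dohmatob (2019) announces the following bound on the average distance, and the proof there derives it:

$$\sigma\sqrt{2\log(1/\delta)}+\sigma\sqrt{\pi/2}. \tag{4}$$

The factor $2$ in front of the logarithm is lost in the last equality of that proof and in the displayed theorem. It cannot be dropped. The standard Gaussian satisfies the hypothesis with $\sigma=1$ (Talagrand, 1996). At $t=10$, the average distance is at least $10$ by (1), while by (2) the printed bound is at most

$$10/\sqrt2+\sqrt{\log2}+\sqrt{\pi/2}<9.2.$$

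We therefore take (4) as the statement to be proved.

### 1.2. Highlight of the contributions

Let $\mu$ be the class-conditional law, $B$ the error set, and $R$ the set of points at distance at least $\epsilon$ from $B$. Our main contribution is to reduce the proof to the chain

$$\epsilon\;\le\;\mathbb E\,d(X,B)+\mathbb E\,d(X,R)\;\le\;\sigma\sqrt{2\log\frac1{\mu(B)}}+\sigma\sqrt{2\log\frac1{\mu(R)}}. \tag{5}$$

The first inequality holds pointwise, before averaging. The second holds term by term. This gives:

- the original accuracy bound, with the same constants and the same range of tolerances;
- the distance bound (4) without the term $\sigma\sqrt{\pi/2}$;
- a two-line proof of a stronger form of the distributional version of the theorem.

The use of conditioned measures is Marton's idea, and the term-by-term estimate is known. What we offer is the shorter route to the theorem. Section 3 compares it with the existing ones.

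### 1.3. Notation and terminology

Fix a label $k$. Let $\mu=P_{X|k}$ be the law of the inputs with that label, a Borel probability measure on a separable metric space $(\mathcal X,d)$. Throughout, $X\sim\mu$. A classifier is a measurable map $h:\mathcal X\to\{1,\dots,K\}$. We write

$$B=B(h,k)=\{x:h(x)\ne k\},\qquad \operatorname{err}(h|k)=\mu(B),\qquad \operatorname{acc}(h|k)=1-\mu(B).$$

**Threat models.** At tolerance $\epsilon\ge0$, the attacker may replace $x$ by any $x'$ with $d(x,x')\le\epsilon$. The *geodesic* threat model of the original theorem is the case where $\mathcal X$ is the manifold supporting $\mu$ and $d$ is its geodesic distance. The $\ell_q$ threat model is the case $\mathcal X=\mathbb R^p$ with $d(x,x')=\|x-x'\|_q$.

**Adversarial accuracy and average distance.** Call $x$ *$\epsilon$-robust* if $h(x')=k$ whenever $d(x,x')\le\epsilon$. With $d(x,S)=\inf_{y\in S}d(x,y)$, set

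$$\operatorname{acc}_\epsilon(h|k)=\mu\{x: x\text{ is }\epsilon\text{-robust}\},\qquad d(h|k)=\mathbb E\,d(X,B).$$

If the set of robust points is not measurable, our bounds hold for its outer measure.

**Remark 1.** Enlarging the space available to the attacker, or shortening distances, can only decrease these two quantities. Geodesic bounds on a submanifold of $\mathbb R^p$ therefore also hold for ambient $\ell_2$ attacks.

### 1.4. Organization of the manuscript

Section 2 states the theorem and some consequences. Section 3 discusses earlier proofs, and Section 4 concludes. Appendix A contains the proofs. Its first two items are the complete proof of the main theorem. Appendix B treats distributional robustness.

## 2. The theorems

### 2.1. Terminology and background

A *coupling* of probability measures $\nu$ and $\mu$ is a random pair $(X',X)$ with $X'\sim\nu$ and $X\sim\mu$. For $s\in\{1,2\}$, put

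$$W_s(\nu,\mu)=\inf_{\text{couplings}}\big(\mathbb E\,d(X',X)^s\big)^{1/s}.$$

The Cauchy–Schwarz inequality gives $W_1\le W_2$. For $\nu\ll\mu$, the relative entropy is $\operatorname{kl}(\nu\|\mu)=\int\log\frac{d\nu}{d\mu}\,d\nu$.

**Definition 1 ($\mathrm T_2(c)$ property).** The measure $\mu$ satisfies $\mathrm T_2(c)$ if

$$W_2(\nu,\mu)\le\sqrt{2c\operatorname{kl}(\nu\|\mu)}\qquad\text{for every probability measure }\nu\ll\mu.$$

### 2.2. Average distances in general metric spaces

To move all the mass of $\mu$ into a set $S$, one must move each point at least its distance to $S$. This observation is our only tool.

**Lemma 1 (Average distance to a set).** *If $\mu$ satisfies $\mathrm T_2(\sigma^2)$, then every Borel set $S$ with $\mu(S)>0$ satisfies*

$$\mathbb E\,d(X,S)\le\sigma\sqrt{2\log(1/\mu(S))}.$$

*Proof.* See Appendix A. ∎

### 2.3. The Strong "No Free Lunch" Theorem

**Theorem 1 (Dohmatob's theorem, with part (B) sharpened).** *Assume that $P_{X|k}$ satisfies $\mathrm T_2(\sigma_k^2)$ with $\sigma_k>0$. Let $h$ be a classifier with $\operatorname{err}(h|k)>0$, and put*

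$$\epsilon(h|k)=\sigma_k\sqrt{2\log(1/\operatorname{err}(h|k))}.$$

***(A) Adversarial accuracy.*** *For every $\epsilon\ge\epsilon(h|k)$,*

$$\operatorname{acc}_\epsilon(h|k)\le\min\Big(\operatorname{acc}(h|k),\;e^{-(\epsilon-\epsilon(h|k))^2/(2\sigma_k^2)}\Big).$$

***(B) Average distance to the error set.***

$$d(h|k)\le\epsilon(h|k).$$

*Moreover, (A) remains true with $d(h|k)$ in place of $\epsilon(h|k)$, both in the range of $\epsilon$ and in the exponent.*

*Proof.* Part (B) is Lemma 1 for the error set, and part (A) is (5) solved for $\mu(R)$. Appendix A gives the details. ∎

**Corollary 1 (Flat space).** *Assume that $P_{X|k}$ satisfies $\mathrm T_2(\sigma_k^2)$ on Euclidean $\mathbb R^p$, and let $1\le q\le\infty$. The conclusions of Theorem 1 hold for the $\ell_q$ threat model, with $\sigma_k$ replaced throughout by $p^{\max(1/q-1/2,\,0)}\sigma_k$.*

*Proof.* See Appendix A. ∎

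### 2.4. Making sense of the theorems

**Part (B) has optimal constants.** In the toy example, (1) and (3) give $d(h_t|k)\ge\epsilon(h_t|k)-o(1)$, while $\epsilon(h_t|k)\to\infty$. The bound can therefore be neither multiplied by a constant less than $1$ nor lowered by a fixed positive multiple of $\sigma_k$.

**The other forms of part (B).** Although the printed bound fails for very small errors, Theorem 1 implies it whenever $\operatorname{err}(h|k)\ge e^{-9}$. Indeed, for $0\le L\le9$,

$$\sqrt{2L}-\sqrt L\le3(\sqrt2-1)<\sqrt{\pi/2}.$$

The original statement also offers an approximation in terms of Gaussian quantiles. For $\operatorname{acc}(h|k)\ge1/2$, this becomes a true inequality. Apply (2) with $t=\Phi^{-1}(\operatorname{acc}(h|k))$ and use $2\log2<\pi/2$ to get

$$d(h|k)\le\sigma_k\Big(\Phi^{-1}(\operatorname{acc}(h|k))+\sqrt{\pi/2}\Big).$$

**The role of the dimension.** For $q\le2$, Corollary 1 has the same factor $p^{1/q-1/2}$ as the flat-space corollary of Dohmatob (2019). That factor is also claimed there for $q>2$, where it cannot hold. In the toy example, the error, the average distance and the adversarial accuracy $\Phi(t-\epsilon)$ are positive and independent of $p$ and $q$. For $q>2$ and fixed $\epsilon>0$, the claimed bounds tend to $0$ as $p\to\infty$. This does not affect the main theorem.

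### 2.5. Some consequences of the theorems

#### 2.5.1. Marton's blowup lemma

Every Borel set is the error set of some classifier, and the proof of (A) bounds $\mu\{x:d(x,B)\ge\epsilon\}$. It therefore proves the blowup lemma as well, with its usual constants.

#### 2.5.2. Weaker hypotheses

The proof of Lemma 1 only needs the transportation-cost inequality for $W_1$, and only when $\nu$ is $\mu$ conditioned on a set. The proof of Theorem 1 only needs the conclusion of Lemma 1. Any distribution with this bound on average distances thus obeys the theorem.

## 3. Related works

**Marton's argument.** The standard short proof of part (A) is due to Marton (1986, 1996). See Gozlan and Léonard (2010, Theorem 1.7) for a modern account. Writing $\mu_S$ for $\mu$ conditioned on $S$, and $W$ for $W_1$ or $W_2$, it runs

$$\epsilon\le W(\mu_B,\mu_R)\le W(\mu_B,\mu)+W(\mu,\mu_R).$$

The second inequality is a theorem in its own right. Its proofs use gluing of couplings through disintegration, a more elementary substitute for disintegration (Clément and Desch, 2008), or Kantorovich duality (Golse, 2023).

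We keep Marton's conditioned measures and their entropy computation, but never couple $\mu_B$ with $\mu_R$. The functions $d(\cdot,B)$ and $d(\cdot,R)$ are already defined on the same probability space, so there is nothing to glue. Our intermediate quantity is also exactly the one that part (B) asks about, so that part requires no further argument.

**Lipschitz functions.** The other standard route first shows that Lipschitz functions concentrate around their means. One passes from the transportation-cost inequality to a bound on exponential moments (Bobkov and Götze, 1999), and then optimizes a Chernoff bound. Alternatively, one can condition on level sets of the function. That variant also avoids gluing and is the nearest to our proof.

In either case, one then applies the deviation inequality to both $d(\cdot,B)$ and its negative. The lower tail is inverted to bound the mean, and the upper tail gives the blowup estimate. This device is familiar from the method of bounded differences (McDiarmid, 1989). It also yields the sharpened bounds of Theorem 1, so we do not claim those as new concentration inequalities. Our proof dispenses with the preliminary deviation theorem and reads the mean off the coupling. It integrates only nonnegative functions, so it needs no prior integrability check.

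**Average distance to a set.** Lemma 1 is a known type of consequence of the inequality of Talagrand (1996). For Wiener measure it appears, with the second moment of the distance and the same conditioned measure, in Üstünel (2010, Corollary 12.3.4). Etesami et al. (2019) use an algorithmic counterpart for the Hamming distance. We have not seen the theorem derived by adding two such bounds as in (5), although so short an argument may be known to specialists.

**Adversarial examples from concentration.** Gilmer et al. (2018) and Fawzi et al. (2018) obtained impossibility results from spherical and Gaussian isoperimetry. Mahloujifar et al. (2019) treat general concentrated spaces. They too use their hypothesis twice, first to enlarge the error set to measure $1/2$ and then to enlarge it to measure near $1$.

## 4. Concluding remarks

Both parts of the Strong "No Free Lunch" Theorem follow from one estimate on the average distance to a set. Applied to the error set, it is part (B). Applied also to the set of points far from the errors, it gives part (A). No property of Wasserstein space is needed beyond the definition of the transportation cost.

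**Future directions.**

- Part (B) is sharp as the error tends to $0$. We have not determined the best bound at each fixed error.
- The toy example shows that the Euclidean $\mathrm T_2$ property alone gives no dimensional gain for $\ell_\infty$ attacks. It would be useful to identify natural conditions on the error set that restore one.

## Appendix A. Proofs

**Proof of Lemma 1.** The measure $\nu=\mu(\cdot\mid S)$ has density $1_S/\mu(S)$, so $\operatorname{kl}(\nu\|\mu)=\log(1/\mu(S))$. In any coupling $(X',X)$ of $\nu$ and $\mu$, we have $X'\in S$ almost surely, and hence $d(X,S)\le d(X,X')$. Taking expectations and then the infimum over couplings gives

$$\mathbb E\,d(X,S)\le W_1(\nu,\mu)\le W_2(\nu,\mu)\le\sigma\sqrt{2\log(1/\mu(S))}. \qquad\blacksquare \tag{6}$$

**Proof of Theorem 1.** Part (B) is Lemma 1 with $S=B$.

For part (A), consider the closed set $R=\{x:d(x,B)\ge\epsilon\}$. Every $\epsilon$-robust point lies outside $B$ and inside $R$, so

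$$\operatorname{acc}_\epsilon(h|k)\le\min(\operatorname{acc}(h|k),\mu(R)).$$

We may assume $\mu(R)>0$. For all $x\in\mathcal X$, $b\in B$ and $r\in R$, we have $\epsilon\le d(b,r)\le d(x,b)+d(x,r)$. Thus $\epsilon\le d(x,B)+d(x,R)$. Averaging over $x$ and applying Lemma 1 to $R$ gives

$$\epsilon\le d(h|k)+\sigma_k\sqrt{2\log(1/\mu(R))}.$$

For $\epsilon\ge d(h|k)$, this rearranges to $\mu(R)\le e^{-(\epsilon-d(h|k))^2/(2\sigma_k^2)}$, which is the last assertion of the theorem. If $\epsilon\ge\epsilon(h|k)$, then (B) gives $\epsilon-d(h|k)\ge\epsilon-\epsilon(h|k)\ge0$, and (A) follows. ∎

This completes the proof of the main theorem. It uses nothing below.

**Proof of Corollary 1.** Let $\kappa=p^{\max(1/q-1/2,\,0)}$, so that $\|x\|_q\le\kappa\|x\|_2$ on $\mathbb R^p$. Replacing the Euclidean distance by the $\ell_q$ distance multiplies $W_2$ by at most $\kappa$. Hence $\mu$ satisfies $\mathrm T_2(\kappa^2\sigma_k^2)$ on $(\mathbb R^p,\ell_q)$, and Theorem 1 applies in that space. ∎

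**Proof of the estimates in Section 1.1.** Let $Z$ be standard normal, with density $\varphi$. For $t\ge0$, Jensen's inequality and $\mathbb E|Z|\le1$ give

$$\delta_t=\int_0^\infty\varphi(t+u)\,du=\tfrac12e^{-t^2/2}\,\mathbb E\,e^{-t|Z|}\ge\tfrac12e^{-t^2/2-t}.$$

Since $2\log2\ge1$, it follows that

$$2\log(1/\delta_t)\le t^2+2t+2\log2\le\big(t+\sqrt{2\log2}\big)^2,$$

which is (2). For $t>0$, restricting the integral to $0\le u\le1/t$ gives $\delta_t\ge t^{-1}\varphi(t+1/t)$. Thus $2\log(1/\delta_t)\le t^2+O(\log t)$ as $t\to\infty$, which implies (3). ∎

## Appendix B. The distributional "No Free Lunch" Theorem

Suppose the attacker may replace the class-conditional law by any law within $W_1$-distance $\epsilon$ of it. The worst resulting accuracy is

$$\widetilde{\operatorname{acc}}_\epsilon(h|k)=\inf\big\{\nu(\mathcal X\setminus B):W_1(\nu,\mu)\le\epsilon\big\}.$$

Dohmatob (2019, Corollary 2) uses strong duality to extend the bound (A) to this setting. On the same range of tolerances, the accuracy in fact vanishes.

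**Corollary 2.** *Under the assumptions of Theorem 1, $\widetilde{\operatorname{acc}}_\epsilon(h|k)=0$ for every $\epsilon\ge\epsilon(h|k)$.*

*Proof.* Take $\nu=\mu(\cdot\mid B)$. Then $\nu(\mathcal X\setminus B)=0$, and (6) gives $W_1(\nu,\mu)\le\epsilon(h|k)\le\epsilon$. ∎
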